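\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib,enumerate}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bAt}{\widetilde{\mathbf{A}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bhat}{\widehat{\boldsymbol{\beta}}}
\newcommand{\btil}{\widetilde{\boldsymbol{\beta}}}
\newcommand{\ltil}{\widetilde{\lambda}}
\newcommand{\cO}{\mathcal{O}}

\numberwithin{equation}{section}
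\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Bias and Variance Formulas\\ for Subsampled Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a ridge regression on a weighted subsample saves computation at the price of a random error. Chen and Zhang (2022) found the asymptotic mean, variance and mean squared error of the resulting estimator. We derive their theorem from one inequality that holds for every subsample. The error is the sum of a constant, a sample mean and a remainder, and the penalty forces the remainder to be at most quadratic in the perturbation of the weights and of the ridge parameter. No series expansion, convergence of random inverses or exceptional event is needed. Under the original assumptions, the formulas are shown to describe the actual moments of the estimator as well as its Gaussian limit. We also correct the accompanying statement on optimal subsampling probabilities.
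\end{abstract}

\section{Introduction}\label{int}

Ridge regression \citep{hoerl} stabilizes least squares by penalizing the squared length of the coefficient vector. For a design matrix $\bX=(\bx_1,\dots,\bx_n)^\top\in\mathbb R^{n\times p}$, a response $\by\in\mathbb R^n$ and a ridge parameter $\lambda>0$, it returns
\begin{equation}\label{full}
\bhat=\bA^{-1}\bX^\top\by,\qquad \bA=\bX^\top\bX+\lambda\bI .
\end{equation}
When $n$ is large, one may instead draw $r$ rows at random, reweight them, and compute an estimator $\btil$ with a possibly different parameter $\ltil$. The main theorem of \citet[Theorem~1]{chen} gives the asymptotic mean, variance and mean squared error of $\btil$ when the data are fixed and $\ltil-\lambda=\cO(r^{-1/2})$. Their proof expands a random matrix inverse in a Taylor series, multiplies it by a second expansion, and treats the leading term by the Cram\'er--Wold device and the central limit theorem. It follows the least squares analyses of \citet{ma15}, \citet{zhu15} and \citet{ma20}.

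Other results of this kind fall into two groups. The first concerns limit distributions. The shortest route we know is the textbook one: write the error exactly as an inverse Gram matrix times a score, prove that the inverse converges in probability, and combine this with a central limit theorem for the score. See \citet{olea} for a recent use in ridge regression. \citet{narahara} obtained a linear representation and a Gaussian limit for sketched ridge regression with $\ltil=\lambda$ and growing $n$. \citet{vayness} treated subsampling in kernel spaces, with a penalty within $o_p(r^{-1/2})$ of its limit. The second group concerns actual moments, which a limit distribution does not control. For smooth strongly convex problems on a compact parameter set, with the same loss in the sample and the subsample, \citet{zhujiang} bounded the bias by $\cO(r^{-1})$ and approximated the mean squared error to $\cO(r^{-3/2})$. They used a Taylor expansion, fourth moments, and a split according to whether the subsampled Hessian is close to its mean.

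The work closest to ours in method is that of \citet{kuch18,kuch19}, who based the theory of least squares on a deterministic bound for the linearization error. Their bound is informative when the relative perturbation of the Gram matrix is less than one. \citet{giordano} gave deterministic bounds of a similar kind for reweighted $M$-estimators under small perturbations. We borrow the idea of starting from such a bound, and the matrix identity behind ours is standard.

The aim of this paper is to show that, for ridge regression, the closeness condition and the steps that serve it can be dropped. The penalty bounds the inverse Gram matrix on every subsample, however unrepresentative. One inequality therefore replaces the Taylor expansion, the limit argument for the inverse, and the split into events. After it, the three moment formulas need only the variance of a sample mean and the fourth moment of a binomial count. The Gaussian limit takes one more sentence. For that limit alone the textbook argument is about as short, and we save only its step on the random inverse. The larger saving is that the actual moments need no second argument.

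Section~\ref{methodology} sets up the problem and proves the theorem. Section~\ref{optimal} turns to the choice of subsampling probabilities, and Section~\ref{examples} gives two small examples. The proof of the main theorem does not depend on these last two sections.

\section{Methodology}\label{methodology}

\subsection{Subsampling framework}

Throughout this section, $\bX$, $\by$, $\lambda$ and the probabilities $\pi_1,\dots,\pi_n>0$, which sum to one, are fixed. The rank of $\bX$ is arbitrary. Expectations refer to the subsampling, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The estimator is built in two steps.
\begin{enumerate}[Step 1.]
\item Draw independent indices $J_1,\dots,J_r$ with $\mathbb P(J_k=i)=\pi_i$. Let $K_i$ count the draws equal to $i$, and put $W_i=K_i/(r\pi_i)$ and $\bW=\diag(W_1,\dots,W_n)$.
\item For a ridge parameter $\ltil>0$, minimize $\sum_{i}W_i(y_i-\bx_i^\top\bbeta)^2+\ltil\|\bbeta\|^2$. The minimizer is
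\begin{equation}\label{sub}
\btil=\bAt^{-1}\bX^\top\bW\by,\qquad \bAt=\bX^\top\bW\bX+\ltil\bI .
\end{equation}
\end{enumerate}
In terms of the residual vector $\be=\by-\bX\bhat$, equation \eqref{full} reads
\begin{equation}\label{normal}
\bX^\top\be=\lambda\bhat .
\end{equation}

\subsection{Role of the ridge parameter}

Since the weights are nonnegative, every eigenvalue of the symmetric matrix $\bAt$ is at least $\ltil$. Likewise, every eigenvalue of $\bA$ is at least $\lambda$. This gives the following lemma, which involves no probability.

\begin{lemma}\label{lem}
Let $\bg=\bX^\top\bW\be-\ltil\bhat$ and $\eta=\max\{|\ltil-\lambda|,|W_1-1|,\dots,|W_n-1|\}$. For every subsample and every $\ltil>0$,
\begin{equation}\label{key}
\|\btil-\bhat-\bA^{-1}\bg\|\le \frac{C\eta^2}{\lambda\ltil},
\qquad C=(\|\bX\|^2+1)(\|\bX\|\|\be\|+\|\bhat\|).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{sub}, $\bAt(\btil-\bhat)=\bg$. Hence
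\[
\btil-\bhat-\bA^{-1}\bg=\bA^{-1}(\bA-\bAt)\bAt^{-1}\bg .
\]
Here $\bAt-\bA=\bX^\top(\bW-\bI)\bX+(\ltil-\lambda)\bI$, and $\bg=\bX^\top(\bW-\bI)\be+(\lambda-\ltil)\bhat$ by \eqref{normal}. The four factors therefore have norms at most $1/\lambda$, $(\|\bX\|^2+1)\eta$, $1/\ltil$ and $(\|\bX\|\|\be\|+\|\bhat\|)\eta$.
\end{proof}

\subsection{Asymptotic mean squared error}

The formulas to be proved involve
\[
\Sigma_c=r^{-1}\bA^{-1}\Big(\sum_{i=1}^n\pi_i^{-1}e_i^2\bx_i\bx_i^\top\Big)\bA^{-1},\qquad
\bV=r\Sigma_c-\lambda^2\bA^{-1}\bhat\bhat^\top\bA^{-1},
\]
and $\bb=(\lambda-\ltil)\bA^{-1}\bhat$. Note that $\bV$ does not depend on $r$. In this notation, Theorem~1 of \citet{chen} asserts that
\[
\mathrm{AVar}(\btil)=r^{-1}\bV,\qquad
\mathrm{AE}(\btil)=\bhat+\bb,\qquad
\mathrm{AMSE}(\btil)=r^{-1}\bV+\bb\bb^\top .
\]
These may be read as the moments of an approximating normal law, as in \citet{ma20}, or as the leading terms of the actual moments. The next theorem covers both readings.

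\begin{theorem}\label{main}
Let $\ltil=\ltil_r>0$ be nonrandom, with $\ltil-\lambda=\cO(r^{-1/2})$ as $r\to\infty$. Then
\begin{enumerate}
\item\label{pvar} $\var(\btil)=r^{-1}\bV+\cO(r^{-3/2})$;
\item\label{pmean} $\E(\btil)=\bhat+\bb+\cO(r^{-1})$;
\item\label{pmse} $\E\{(\btil-\bhat)(\btil-\bhat)^\top\}=r^{-1}\bV+\bb\bb^\top+\cO(r^{-3/2})$;
\item\label{pclt} $\sqrt r\,(\btil-\bhat-\bb)\to N(\mathbf 0,\bV)$ in distribution, where $\bV$ may be singular.
\end{enumerate}
\end{theorem}

\begin{proof}
The vectors $\bz_k=\bA^{-1}(\pi_{J_k}^{-1}e_{J_k}\bx_{J_k}-\lambda\bhat)$, $k=1,\dots,r$, are independent and identically distributed. The vector $\pi_{J_k}^{-1}e_{J_k}\bx_{J_k}$ has mean $\bX^\top\be=\lambda\bhat$ and second moment matrix $\sum_i\pi_i^{-1}e_i^2\bx_i\bx_i^\top$. So the average $\bar\bz$ of the $\bz_k$ has mean zero and variance exactly $r^{-1}\bV$. Since $\bX^\top\bW\be=r^{-1}\sum_k\pi_{J_k}^{-1}e_{J_k}\bx_{J_k}$, we have $\bA^{-1}\bg=\bb+\bar\bz$, and Lemma~\ref{lem} becomes
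\begin{equation}\label{decomp}
\btil=\bhat+\bb+\bar\bz+\bR,\qquad \|\bR\|\le C\eta^2/(\lambda\ltil).
\end{equation}
Each $K_i-r\pi_i$ is a sum of $r$ independent centered variables with values in $[-1,1]$, so its fourth moment is at most $r+3r(r-1)\le 3r^2$. Bounding the maximum in $\eta^4$ by a sum gives
\begin{equation}\label{rem}
\E\|\bR\|^2\le\Big(\frac{C}{\lambda\ltil}\Big)^2
\Big\{(\ltil-\lambda)^4+\frac{3}{r^2}\sum_{i=1}^n\pi_i^{-4}\Big\}=\cO(r^{-2}).
\end{equation}

All four claims now follow from \eqref{decomp}. We have
\[
\var(\btil)-r^{-1}\bV=\cov(\bar\bz,\bR)+\cov(\bR,\bar\bz)+\var(\bR).
\]
By the Cauchy--Schwarz inequality, this has norm at most $2\{r^{-1}\tr(\bV)\,\E\|\bR\|^2\}^{1/2}+\E\|\bR\|^2=\cO(r^{-3/2})$, which is claim~\ref{pvar}. Claim~\ref{pmean} is the bound $\|\E\bR\|\le(\E\|\bR\|^2)^{1/2}$. Claim~\ref{pmse} follows by adding the outer product of the bias to the variance, since $\bb=\cO(r^{-1/2})$. Finally, $\sqrt r\,\bar\bz\to N(\mathbf 0,\bV)$ by the central limit theorem for independent and identically distributed vectors with finite variance, while $\sqrt r\,\bR\to\mathbf 0$ in mean square, which gives claim~\ref{pclt}.
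\end{proof}

The $\bz_k$ are the usual influence vectors; they appear, for example, in equation~(25) of \citet{narahara}. Their centering explains the minus sign in $\bV$. That sign is correct in the statement of \citet{chen}, although two displays in their proof carry a plus.

Lemma~\ref{lem} also applies when $\ltil>0$ is chosen from the subsample. If $\ltil-\lambda=\cO_p(r^{-1/2})$, then $\eta=\cO_p(r^{-1/2})$ and $1/\ltil=\cO_p(1)$, so $\bR=\cO_p(r^{-1})$ in \eqref{decomp}. Claim~\ref{pclt} thus remains valid with the random centering $\bb$.

\section{Optimal subsampling}\label{optimal}

The probabilities enter the leading terms of Theorem~\ref{main} only through $\Sigma_c$. Suppose now that $\by=\bX\bbeta+\boldsymbol\epsilon$, where $\boldsymbol\epsilon$ has mean zero and variance $\sigma^2\bI$, and that the $\pi_i$ do not depend on $\by$. In this section $\E$ averages over $\boldsymbol\epsilon$. Let $\bH=\bX\bA^{-1}\bX^\top$, with diagonal entries $h_{ii}$.

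Theorem~2 of \citet{chen} states that $\pi_i\propto\sqrt{1-h_{ii}}\,\|\bx_i\|$ minimizes $\E\{\tr(\Sigma_c)\}$. This is false as written, as Section~\ref{examples} shows. The expression used there for the criterion omits the two factors $\bA^{-1}$ and treats $\E(e_i^2)$ as in least squares. The Cauchy--Schwarz step, which is standard in this literature, is sound and gives the following.

\begin{theorem}\label{opt}
Assume that $\sigma>0$ and that every $\bx_i$ is nonzero. Define $s_i>0$ by
\[
s_i^2=\|\bA^{-1}\bx_i\|^2\big[\sigma^2\{(\bI-\bH)^2\}_{ii}+\lambda^2(\bx_i^\top\bA^{-1}\bbeta)^2\big],
\]
and let $S=\sum_i s_i$. The unique minimizer of $\E\{\tr(\Sigma_c)\}$ is $\pi_i=s_i/S$.
\end{theorem}

\begin{proof}
Since $\be=\lambda\bX\bA^{-1}\bbeta+(\bI-\bH)\boldsymbol\epsilon$, the square bracket equals $\E(e_i^2)$. It is positive because $\bI-\bH$ is positive definite. Therefore
\[
r\,\E\{\tr(\Sigma_c)\}=\sum_{i=1}^n\frac{s_i^2}{\pi_i}=S^2+\sum_{i=1}^n\frac{(s_i-S\pi_i)^2}{\pi_i},
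\]
and the last sum vanishes exactly when $\pi_i=s_i/S$ for all $i$.
\end{proof}

The probabilities of \citet{chen} are optimal for a related criterion. Replace $\Sigma_c$ by $\bA\Sigma_c\bA$, as \citet{zhu15} did for least squares. Then average also over $\bbeta$, taken independent of $\boldsymbol\epsilon$ with second moment matrix $(\sigma^2/\lambda)\bI$, as in the Bayesian reading of ridge regression. Since $(\bI-\bH)^2+\lambda\bX\bA^{-2}\bX^\top=\bI-\bH$, the mean of $e_i^2$ becomes $\sigma^2(1-h_{ii})$. The criterion is then $\sigma^2r^{-1}\sum_i\pi_i^{-1}(1-h_{ii})\|\bx_i\|^2$, and the same identity gives the minimizer $\pi_i\propto\sqrt{1-h_{ii}}\,\|\bx_i\|$.

\section{Examples}\label{examples}

The first example shows that the error orders in claims~\ref{pmean} and~\ref{pmse} of Theorem~\ref{main} cannot be improved. Take $n=p=1$, $x_1=y_1=\lambda=1$ and $\ltil=1+\delta$ with $\delta=r^{-1/2}$. Then $\bV=0$, $\bb=-\delta/4$, and
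\[
\btil-\bhat=\frac1{2+\delta}-\frac12=-\frac\delta4+\frac{\delta^2}8+\cO(\delta^3).
\]
The errors in the two claims are asymptotic to $r^{-1}/8$ and $-r^{-3/2}/16$.

The second example separates the two choices of probabilities. Take $\bX=(1,2)^\top$, $\lambda=\sigma=1$ and $\bbeta=0$, so that
\[
\bA=6,\qquad \bI-\bH=\frac16\begin{pmatrix}5&-2\\-2&2\end{pmatrix}.
\]
The diagonal of $(\bI-\bH)^2$ is $(29/36,\,8/36)$. By Theorem~\ref{opt}, the unique minimizer of $\E\{\tr(\Sigma_c)\}$ has $(\pi_1/\pi_2)^2=29/32$. The choice $\pi_i\propto\sqrt{1-h_{ii}}\,\|\bx_i\|$ has $(\pi_1/\pi_2)^2=5/8$.

\end{document}
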